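\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
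\numberwithin{equation}{section}

\title{Safeguarded inertia accelerates the stochastic Tseng algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial splitting methods often cut the inertial term to a prescribed length $\epsilon_n$ and then treat it as a summable error. We show that this safeguard is itself a mechanism of acceleration. For the stochastic inertial Tseng algorithm of Nguyen and Vinh, with inertial cap one and step sizes $\lambda_n$, the last-iterate error on composite convex problems is $\OO(\epsilon_n^2/\lambda_n)$, provided that $\epsilon_n$ does not decrease too fast relative to the growth of the objective. This gives the optimal deterministic and stochastic complexity under H\"older growth of every order $p\ge2$, without restarts or averaging. We find the exact decay exponents at which the acceleration is lost. For strongly monotone inclusions and saddle point problems, we determine up to absolute constants the best linear rate that this form of inertia can give, and we attain it with a geometric safeguard.
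\end{abstract}

\noindent{\bf Mathematics Subject Classifications (2020)}: 47H05, 65K15, 90C15, 90C25.

\section{Introduction}

Let $\HH$ be a separable real Hilbert space, let $A\colon\HH\to2^\HH$ be maximally monotone, and let $B\colon\HH\to\HH$ be monotone and $L$-Lipschitz. We are concerned with the problem
\begin{equation}\label{inc}
\text{find }\bar x\in\HH\ \text{ such that }\ 0\in A\bar x+B\bar x .
\end{equation}
It includes composite convex minimization, variational inequalities and saddle point problems \cite{BC}. The forward-backward method \cite{LM} solves it when $B$ is cocoercive. Tseng \cite{Ts} removed that requirement with a second forward step, and stochastic versions of his method appear in \cite{Vu,CSSV,NV}.

To speed up such methods, one applies them at an extrapolated point $w_n=x_n+\alpha_n(x_n-x_{n-1})$. Following \cite{AA,MO,LP}, convergence can be secured by reducing $\alpha_n$ when the last step was long. A widely used rule is
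\begin{equation}\label{rule}
\alpha_n=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}.
\end{equation}
We call $\theta$ the \emph{cap} and $(\epsilon_n)$ the \emph{safeguard}. If $\sum_n\epsilon_n<+\infty$, the inertial term is a summable perturbation, and convergence is inherited from the method without inertia \cite{DGJT}. Nguyen and Vinh \cite{NV} use \eqref{rule} in a stochastic Tseng algorithm in which only the second estimate of $B$ has to be unbiased. They prove almost sure weak convergence for every $\theta\in[0,1]$, and they give rates.

In these analyses $\epsilon_n$ occurs only in error terms, so the bounds are best when there is no inertia. They leave open whether the rule does what it was introduced for. To our knowledge, no accelerated rate has been proved in which the safeguard is the source of the acceleration. We obtain such rates at the endpoint $\theta=1$ allowed in \cite{NV}, and we determine their limits.

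\emph{The error is the square of the safeguard.} Let $A+B=\partial F$. Theorem \ref{main} shows that the algorithm of \cite{NV} satisfies
\[
F(y_n)-\min F\le 20\,\epsilon_n^2/\lambda_n
\]
under an explicit condition on the decay of $\epsilon_n$. For example, take a constant step and $\epsilon_n=c/((n+2)\log^2(n+2))$, with any $c>0$. This safeguard is summable, so the method converges on every solvable inclusion \eqref{inc}. On every convex problem with H\"older growth, the same method has the rate $o(n^{-2})$. With estimates of bounded variance and suitable parameters, it has the optimal sample complexity (Corollary \ref{rates}).

\emph{There are two sharp thresholds.} Suppose that $F$ has growth of order $p>2$, the step is constant, and $\epsilon_n$ is of order $n^{-a}$. Without inertia the worst-case error is of order $n^{-p/(p-2)}$. Corollary \ref{rates} and Theorem \ref{sharp} give the following picture.
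\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
$1<a<\frac{p-1}{p-2}$ & $\OO(n^{-2a})$, for every constant and every starting point\\
$\frac{p-1}{p-2}<a\le\frac p{p-2}$ & $\OO(n^{-2a})$ if the constants are tuned; otherwise there may be no gain\\
$a>\frac p{p-2}$ & no gain in the worst case, whatever the constants
\end{tabular}
\end{center}
Without any growth condition, a constant safeguard still gives the optimal complexity up to the square root of a logarithm (Theorem \ref{nogrowth}).

\emph{The gain persists exactly as long as the operator is close to a gradient.} Let $A+B$ be $\mu$-strongly monotone and differ from a subdifferential by a monotone $\ell$-Lipschitz operator, where $\ell\ge\mu$. The best linear rate is $\exp(-\Theta(\rho)\,n)$ with
\[
\rho=\max\Big\{\frac\mu L,\ \frac\mu\ell\sqrt{\frac\mu L}\Big\}.
\]
A geometric safeguard attains it, and no choice of $\alpha_n\in[0,1]$ does better (Theorem \ref{saddle}). Thus inertia improves the order of the worst-case rate if and only if $\ell\ll\sqrt{L\mu}$.

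For minimization, the orders of our upper bounds are known for methods designed to achieve them, through Nesterov's coefficients, estimate sequences or restarts \cite{Nes,BT,MS,Lan,GL,JN,RdA,ADLR}. What is new is that the rule \eqref{rule} achieves them alone, together with the limits just described. A different safeguard, derived from a Lyapunov inequality, is studied in \cite{SBG}. Our first proof uses an observation of Cutkosky, Mehta and Orabona \cite{CMO} from nonconvex optimization: clipped momentum is projected online gradient descent on the increments. We compare the increments with a moving target, in the spirit of Zinkevich \cite{Zi}.

Section 2 contains the notation and three elementary lemmas. Section 3 treats convex minimization. Section 4 treats saddle point problems and strongly monotone inclusions.

\section{Preliminaries}

We write $\scal\cdot\cdot$ for the scalar product of $\HH$, and $s_+=\max\{s,0\}$. The class of proper lower semicontinuous convex functions on $\HH$ is $\Gamma_0(\HH)$. For $f\in\Gamma_0(\HH)$ we put $\prox_f=(\Id+\partial f)^{-1}$. An operator $M$ is $\mu$-strongly monotone if $\scal{u-v}{x-y}\ge\mu\|x-y\|^2$ whenever $u\in Mx$ and $v\in My$. If $P$ is the projection onto a nonempty closed convex set, then $P$ and $\Id-P$ are nonexpansive \cite{BC}.

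\begin{definition}
Let $F\in\Gamma_0(\HH)$ have minimum $F^*$ and a nonempty set of minimizers $\PP$. Let $P$ be the projection onto $\PP$ and $d(x)=\|x-Px\|$. The \emph{growth function} of $F$ is
\[
\phi(r)=\inf\{F(x)-F^*: d(x)\ge r\}\qquad(r>0),\]
where $\inf\varnothing=+\infty$. It is nondecreasing.
\end{definition}

\begin{lemma}\label{lgrowth}
If $d(x)\ge r>0$, then $F(x)-F^*\ge\phi(r)\,d(x)/r$.
\end{lemma}
\begin{proof}
The point $Px+r(x-Px)/d(x)$ is at distance $r$ from $\PP$. Apply the convexity of $F$.
\end{proof}

We denote by $\Pi_\epsilon$ the projection onto the closed ball with centre $0$ and radius $\epsilon$.

\begin{lemma}\label{lclip}
Let $0<\epsilon'\le\epsilon$, $0<t\le t'\le t+1$ and $z,z'\in\HH$. Then
\[
\|\Pi_{\epsilon'}(z'/t')-\Pi_\epsilon(z/t)\|\le\frac{\|z'-z\|+\epsilon}{t'}+\epsilon-\epsilon'.
\]
\end{lemma}
\begin{proof}
Replacing $z'$ by $z$ costs at most $\|z'-z\|/t'$, and replacing $\epsilon'$ by $\epsilon$ costs at most $\epsilon-\epsilon'$. Finally, $\Pi_\epsilon(z/t')=s\,\Pi_\epsilon(z/t)$ for some $s\in[t/t',1]$, and $1-t/t'\le1/t'$.
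\end{proof}

Random variables are defined on a probability space $(\Omega,\FF,\Prob)$, and $\E$ is the expectation.

\begin{lemma}[see \cite{Wi}]\label{lmart}
Let $(Z_n)$ be real martingale differences with $v=\sum_n\E Z_n^2<+\infty$. Then $\sum_nZ_n$ converges almost surely, and $\Prob(\sup_N|\sum_{n\le N}Z_n|>s)\le v/s^2$ for every $s>0$.
\end{lemma}

\section{Main results}

We work in the following setting.

\begin{assumption}\label{ass}\
\begin{itemize}
\item[(A1)] $A=\partial f$ with $f\in\Gamma_0(\HH)$.
\item[(A2)] $B=\nabla h+S$ is $L$-Lipschitz, where $h\colon\HH\to\RR$ is convex and differentiable, and $S$ is monotone and $\ell$-Lipschitz.
\item[(A3)] The set $\PP$ of solutions of \eqref{inc} is nonempty.
\end{itemize}
\end{assumption}

If $S=0$, then $\PP$ is the set of minimizers of $F=f+h$, and we use the notation of Section 2. The next method is \cite[Algorithm 3.2]{NV}, except that $(\epsilon_n)$ need not be summable.

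\begin{algorithm}\label{alg}
{\bf Step 0:} Fix $x_{-1},x_0\in\HH$, $\theta\in[0,1]$, and deterministic sequences $\lambda_n>0$ and $\epsilon_n\ge0$. For $n=0,1,\dots$, perform the next two steps.

\noindent{\bf Step 1:} Define $\alpha_n$ by \eqref{rule}, with $\alpha_n=\theta$ if $x_n=x_{n-1}$. With a random vector $r_n$, compute
\[
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=\prox_{\lambda_nf}(w_n-\lambda_nr_n).
\]
{\bf Step 2:} Let $\FF_n=\sigma(x_0,r_0,\dots,x_n,r_n)$. With a random vector $s_n$ such that $\E[s_n\mid\FF_n]=By_n$, compute
\[
x_{n+1}=y_n-\lambda_n(s_n-r_n).
\]
\end{algorithm}

\begin{remark}
The estimate $r_n$ may be biased. We only assume that there are finite numbers $\sigma_n$ with
\[
\E\big(\|r_n-Bw_n\|+\|s_n-By_n\|\big)^2\le\sigma_n^2 .
\]
We say that the evaluations are \emph{exact} if $r_n=Bw_n$ and $s_n=By_n$ for all $n$.
\end{remark}

The inertial term is $m_n=w_n-x_n=\Pi_{\epsilon_n}(\theta(x_n-x_{n-1}))$. We also put
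\begin{gather*}
e_n=\lambda_n(By_n-r_n),\qquad \xi_n=\lambda_n(s_n-By_n),\qquad c_n=y_n-x_{n+1}=e_n+\xi_n,\\
g_n=w_n-y_n+e_n,\qquad z_n=e_n-c_{n-1},\qquad \nu_n=\lambda_n\big(\|r_n-Bw_n\|+\|s_n-By_n\|\big),
\end{gather*}
with $y_{-1}=x_0$ and $c_{-1}=0$. Then $g_n\in\lambda_n(A+B)y_n$, and
\begin{equation}\label{steps}
x_{n+1}-x_n=m_n-g_n-\xi_n,\qquad y_n-y_{n-1}=m_n-g_n+z_n .
\end{equation}
If $\lambda_nL\le1/10$, then $\|e_n\|\le\frac1{10}(\|g_n\|+\|e_n\|)+\lambda_n\|r_n-Bw_n\|$, and therefore
\begin{equation}\label{err}
\max\{\|e_n\|,\|c_n\|\}\le\tfrac19\|g_n\|+\tfrac{10}9\nu_n .
\end{equation}
Since $\|g_n\|^2\le2\|g_n-z_n\|^2+2\|z_n\|^2$, we also have
\begin{equation}\label{young}
\|z_n\|^2-\tfrac12\|g_n-z_n\|^2\le3\|e_n\|^2+3\|c_{n-1}\|^2-\tfrac14\|g_n\|^2 .
\end{equation}

We measure the decay of the safeguard by a sequence of time scales $(t_n)$, which is used only in the analysis. The conditions on the parameters are
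\begin{equation}\label{par}
\lambda_{n+1}\le\lambda_n\le\frac1{10L},\qquad 8\le t_n\le t_{n+1}\le t_n+1,\qquad
0<\epsilon_{n+1}^2\le\epsilon_n^2\le\Big(1+\frac1{2t_n}\Big)\epsilon_{n+1}^2 .
\end{equation}
The idea is to compare the inertial term with a velocity $u_n$ that points towards $\PP$ and obeys the safeguard. Clipping can only bring the inertial term closer to such a velocity. For $S=0$ and $n\ge-1$, with $\lambda_{-1}=\lambda_0$ and $t_{-1}=t_0$, define
\begin{gather*}
u_n=\Pi_{\epsilon_{n+1}}\big((Py_n-y_n)/t_n\big),\qquad d_n=d(y_n),\qquad \Phi_n=2\lambda_n(F(y_n)-F^*),\\
V_n=\Phi_n+\|m_{n+1}-u_n\|^2+3\|c_n\|^2 .
\end{gather*}

\begin{lemma}\label{lyap}
Let $S=0$ and $\theta=1$, and assume \eqref{par}. Put $M_n=2\scal{\xi_n}{u_n-m_n}$. For every $n\in\NN$,
\begin{equation}\label{key}
V_n+\frac{V_n-\Phi_n}{t_n}+G_n\le V_{n-1}+\frac{14\epsilon_n^2}{t_n}+46\nu_n^2+M_n,
\end{equation}
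where $G_n\ge0$ and, if $d_n>0$,
\begin{equation}\label{gain}
t_nG_n\ge\Phi_n\min\Big\{1,\ \max\Big\{\frac{t_n\epsilon_{n+1}}{d_n},\frac{t_n\Phi_n}{100\,d_n^2}\Big\}\Big\}.
\end{equation}
If \eqref{par} holds only for large $n$, so do these conclusions.
\end{lemma}

\begin{proof}
Since $g_n\in\lambda_n\partial F(y_n)$,
\begin{equation}\label{sub}
(\forall x\in\HH)\quad 2\lambda_n(F(y_n)-F(x))\le2\scal{g_n}{y_n-x}.
\end{equation}
Take $x=y_{n-1}$, and use $\lambda_n\le\lambda_{n-1}$ and \eqref{steps}:
\begin{equation}\label{k1}
\Phi_n\le\Phi_{n-1}+2\scal{g_n}{m_n}-2\|g_n\|^2+2\scal{g_n}{z_n}.
\end{equation}
The projection $\Pi_{\epsilon_{n+1}}$ is nonexpansive and fixes $u_n$. Hence
\begin{align}
\|m_{n+1}-u_n\|^2&\le\|m_n-g_n-\xi_n-u_n\|^2\notag\\
&=\|m_n-u_n\|^2+2\scal{g_n}{u_n-m_n}+M_n+\|g_n+\xi_n\|^2.\label{k2}
\end{align}
By \eqref{par}, $\epsilon_n-\epsilon_{n+1}\le\epsilon_n/(4t_n)$. By \eqref{steps}, $\|y_n-y_{n-1}\|\le\epsilon_n+\|g_n-z_n\|$. As $\Id-P$ is nonexpansive, Lemma \ref{lclip} gives
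\[
\|u_n-u_{n-1}\|\le\big(\tfrac94\epsilon_n+\|g_n-z_n\|\big)/t_n .
\]
The vectors $m_n$, $u_n$ and $u_{n-1}$ have norm at most $\epsilon_n$, and $t_n\ge8$. Therefore
\begin{equation}\label{k3}
\|m_n-u_n\|^2-\|m_n-u_{n-1}\|^2\le4\epsilon_n\|u_n-u_{n-1}\|\le\frac{10\epsilon_n^2}{t_n}+\frac12\|g_n-z_n\|^2 .
\end{equation}
Add \eqref{k1}, \eqref{k2} and \eqref{k3}. Using
\[
\|g_n+\xi_n\|^2\le\tfrac{28}{27}\|g_n\|^2+28\nu_n^2,\qquad 2\scal{g_n}{z_n}-\|g_n\|^2=\|z_n\|^2-\|g_n-z_n\|^2
\]
and \eqref{young}, we obtain
\[
V_n\le V_{n-1}+2\scal{g_n}{u_n}+M_n+\frac{10\epsilon_n^2}{t_n}+28\nu_n^2+3\|e_n\|^2+3\|c_n\|^2-\Big(\frac14-\frac1{27}\Big)\|g_n\|^2 .
\]
Moreover, $(V_n-\Phi_n)/t_n\le4\epsilon_n^2/t_n+\|c_n\|^2$, and \eqref{err} gives $3\|e_n\|^2+4\|c_n\|^2\le\frac{14}{81}\|g_n\|^2+18\nu_n^2$. Since $\frac14-\frac1{27}-\frac{14}{81}>\frac1{25}$, inequality \eqref{key} holds with
\[
G_n=\tfrac1{25}\|g_n\|^2-2\scal{g_n}{u_n}.
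\]
If $d_n=0$, then $u_n=0$. Otherwise $t_nu_n=\min\{1,t_n\epsilon_{n+1}/d_n\}(Py_n-y_n)$, and \eqref{sub} gives $\Phi_n\le2\scal{g_n}{y_n-Py_n}\le2\|g_n\|d_n$. These facts yield $G_n\ge0$ and \eqref{gain}.
\end{proof}

The recursion that results from Lemma \ref{lyap} is handled by the next lemma.

\begin{lemma}\label{lnum}
Let $t_n\ge8$, $X_n\ge0$, $Y_n\ge0$ and $\zeta_n\in\RR$ satisfy, for $n_0<n\le N$,
\begin{equation}\label{rec}
X_n\le\Big(1+\frac1{2t_n}\Big)Y_n,\qquad Y_n+\frac{\min\{Y_n,40\}}{t_n}\le X_{n-1}+\frac{15}{t_n}+\zeta_n .
\end{equation}
Suppose that $X_{n_0}\le32$ and that every sum of consecutive $\zeta_n$ in this range is at most $8$. Then $X_n\le40$ for $n_0\le n\le N$.
\end{lemma}
\begin{proof}
Let $Z_n=\max_{n_0\le k\le n}\sum_{j=k+1}^n\zeta_j\in[0,8]$. We prove by induction that $X_n\le32+Z_n$. If this holds for $n-1$, then $X_{n-1}+\zeta_n\le32+Z_n$, and so $Y_n\le42$. If $Y_n\le30$, then $X_n\le30\cdot\frac{17}{16}<32$. If $30<Y_n\le42$, then $15+Y_n/2\le\min\{Y_n,40\}$, and \eqref{rec} gives $X_n\le X_{n-1}+\zeta_n$.
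\end{proof}

\begin{theorem}\label{main}
Let $S=0$ and $\theta=1$, and put $\delta_n=20\epsilon_n^2/\lambda_n$.
\begin{enumerate}
\item Assume \eqref{par}, $F(x_0)-F^*\le\delta_0/2$, and
\begin{equation}\label{track}
(\forall n\in\NN)\quad\phi(t_n\epsilon_{n+1})\ge\delta_n .
\end{equation}
Then, for every $N\in\NN\cup\{+\infty\}$,
\[
\Prob\big(F(y_n)-F^*\le\delta_n\text{ for all }n\le N\big)\ge1-16\sum_{n\le N}\frac{\lambda_n^2\sigma_n^2}{\epsilon_n^2}.
\]
\item Assume that $\lambda_n=\lambda$, that \eqref{par} holds for large $n$, and that $\phi\not\equiv0$. Assume also that $\sum_n\epsilon_n^2<+\infty$, $\sum_n\sigma_n^2/\epsilon_n^2<+\infty$, and
\begin{equation}\label{ign}
(\forall b>0)\quad t_n\inf\{\phi(r)/r^2: t_n\epsilon_{n+1}<r\le b\}\to+\infty .
\end{equation}
Then, for any starting points, almost surely $F(y_n)-F^*\le\delta_n$ for all large $n$.
\item Assume \eqref{par} and $F(x_0)-F^*\le\delta_0/2$. Assume also that, for every $n$, $d\le t_n\epsilon_{n+1}$ on $\dom f$ and $46\,t_n\lambda_n^2\sigma_n^2\le\epsilon_n^2$. Then $\E[F(y_n)-F^*]\le\delta_n$ for every $n$.
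\end{enumerate}
\end{theorem}

\begin{proof}
Put $X_n=V_n/\epsilon_{n+1}^2$, $Y_n=V_n/\epsilon_n^2$ and $\zeta_n=(46\nu_n^2+M_n)/\epsilon_n^2$. The first inequality in \eqref{rec} follows from \eqref{par}, and $X_n\le40$ implies $F(y_n)-F^*\le\delta_n$. The vectors $u_n$ and $m_n$ are $\FF_n$-measurable and $\xi_n$ is $\FF_{n+1}$-measurable. Hence the $M_n$ are martingale differences, and $|M_n|\le4\epsilon_n\nu_n$. In (i) and (iii) we have $X_{-1}\le24$.

(i) If $d_n\le t_n\epsilon_{n+1}$, then $t_nG_n\ge\Phi_n$. Otherwise, Lemma \ref{lgrowth} and \eqref{track} give
\[
\Phi_n\,t_n\epsilon_{n+1}/d_n\ge2\lambda_n\phi(t_n\epsilon_{n+1})\ge40\epsilon_n^2 .
\]
In both cases $V_n-\Phi_n+t_nG_n\ge\min\{V_n,40\epsilon_n^2\}$, so \eqref{key} implies \eqref{rec}. Let $\Sigma=\sum_{n\le N}\lambda_n^2\sigma_n^2/\epsilon_n^2$. By Markov's inequality and Lemma \ref{lmart}, outside an event of probability at most $\frac{46}4\Sigma+4\Sigma$ we have
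\[
\sum_{n\le N}\frac{46\nu_n^2}{\epsilon_n^2}\le4\qquad\text{and}\qquad\sup_{k\le N}\Big|\sum_{n\le k}\frac{M_n}{\epsilon_n^2}\Big|\le2 .
\]
Lemma \ref{lnum} then applies with $n_0=-1$.

(ii) By Lemma \ref{lmart} and $\sum_n\E\nu_n^2/\epsilon_n^2<+\infty$, the series $\sum_n\zeta_n$ converges almost surely. Fix such an outcome. By Abel's test, $\sum_n\epsilon_n^2\zeta_n$ converges too. Hence $(V_n)_{n\ge0}$ is bounded by \eqref{key}, and $(d_n)$ is bounded by Lemma \ref{lgrowth}. Since $\Phi_n\ge2\lambda\phi(d_n)$ when $d_n>0$, \eqref{gain} and \eqref{ign} give $t_nG_n\ge\Phi_n$ for large $n$. For these $n$,
\begin{equation}\label{lin}
(1+1/t_n)Y_n\le X_{n-1}+15/t_n+\zeta_n .
\end{equation}
If $X_n>32$, then $Y_n>512/17$, and \eqref{lin} gives $X_n\le X_{n-1}+\zeta_n-1/(17t_n)$. As $\sum_n1/t_n=+\infty$, this cannot hold for all large $n$. Thus $X_{n_0}\le32$ for arbitrarily large $n_0$. For $n_0$ large enough, all sums of consecutive $\zeta_n$ beyond $n_0$ are at most $8$, and Lemma \ref{lnum} applies.

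(iii) Here $t_nG_n\ge\Phi_n$ for every $n$. Taking expectations in \eqref{key} gives $(1+1/t_n)\E Y_n\le\E X_{n-1}+15/t_n$. Apply Lemma \ref{lnum} to $\E X_n$ and $\E Y_n$, with $\zeta_n=0$.
\end{proof}

\begin{remark}\
\begin{itemize}
\item[(1)] Up to a constant, $t_n\epsilon_{n+1}$ is a distance that inertia can cover before the safeguard halves. Condition \eqref{track} asks that this distance suffice to reach $\PP$ from the level $F^*+\delta_n$.
\item[(2)] Parts (i) and (ii) also hold for variable caps $\theta_{n+1}\in[1-1/t_n,1]$. Indeed, $\|\theta z-u\|^2\le\|z-u\|^2+(1-\theta)\|u\|^2$, so \eqref{k2} acquires the term $\epsilon_n^2/t_n$, and $14$ becomes $15$ in \eqref{key}.
\item[(3)] The theorem also holds for the inertial forward-backward method
\[
x_{n+1}=y_n=\prox_{\lambda_nf}(w_n-\lambda_n\nabla h(w_n)).
\]
Put $g_n=w_n-y_n$ and $e_n=c_n=\xi_n=0$. The descent lemma gives \eqref{sub} with the extra term $\|g_n\|^2/10$. The proof of Lemma \ref{lyap} then gives \eqref{key} with
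\[
G_n=\tfrac3{20}\|g_n\|^2-2\scal{g_n}{u_n}\ge\tfrac18\|g_n\|^2+\min\{1/t_n,\epsilon_{n+1}/d_n\}\Phi_n .
\]
Since $\Phi_n\le\max\{3\|g_n\|d_n,\|g_n\|^2\}$, \eqref{gain} holds as well.
\end{itemize}
\end{remark}

For $p\in[2,+\infty]$, we say that $F$ has \emph{growth of order $p$} if there are $D,\Delta>0$ such that
\begin{equation}\label{Hp}
(\forall s\in\,]0,\Delta])\quad\phi(R(s))\ge s,\qquad\text{where }R(s)=D(s/\Delta)^{1/p}.
\end{equation}
For finite $p$, this is a H\"older error bound near $\PP$. It holds with $p=2$ if $F$ is strongly convex. It holds with some finite $p$ if $F$ is semialgebraic on $\RR^k$ and $\PP$ is compact (see \cite{BNPS}). For $p=+\infty$, it only says that some sublevel set lies at bounded distance from $\PP$. By Lemma \ref{lgrowth}, $\Delta$ can be increased at the price of increasing $D$. Hence, if $x_0\in\dom f$, we can always arrange that
\begin{equation}\label{norm}
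2(F(x_0)-F^*)\le\Delta\le LD^2 .
\end{equation}

\begin{corollary}\label{rates}
Let $S=0$ and $\theta=1$.
\begin{enumerate}
\item Let $\lambda_n=\lambda\le1/(10L)$, let $c>0$ be arbitrary, and let $\sum_n\sigma_n^2/\epsilon_n^2<+\infty$. Almost surely $F(y_n)-F^*\le20\epsilon_n^2/\lambda$ for all large $n$, in each of the following cases:
\begin{itemize}
\item $\epsilon_n=c/(n+1)$, and $\phi(r)>0$ for all $r>0$;
\item $\epsilon_n=c/((n+2)\log^2(n+2))$, and $F$ has growth of some finite order $p$;
\item $\epsilon_n=c(n+1)^{-a}$ with $a>1$, and $F$ has growth of order $p$ with $(a-1)(p-2)<1$.
\end{itemize}
\item Assume \eqref{Hp} and \eqref{norm}, and let $a\ge1$ satisfy $a(1-2/p)\le1$. Take $\lambda_n=\lambda\le1/(10L)$ and
\[
\epsilon_0=\sqrt{\lambda\Delta/20},\qquad t_n=2D/\epsilon_0+n/(5a),\qquad\epsilon_n=\epsilon_0(t_0/t_n)^a .
\]
Then Theorem \ref{main}(i) applies with $\delta_n=\Delta(t_0/t_n)^{2a}$.
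\item Assume \eqref{Hp}, \eqref{norm} and $\sigma_n\le\sigma$. For $\delta\in\,]0,\Delta[$ and $\eta\in\,]0,1[$, there are explicit parameters for which $\Prob(F(y_N)-F^*\le\delta)\ge1-\eta$ at a deterministic index
\begin{equation}\label{compl}
N\le C\Big(\sqrt L\int_{\delta/2}^\Delta\frac{R(s)}{s^{3/2}}\,ds+\frac{\sigma^2R(\delta)^2}{\eta\,\delta^2}\Big),
\end{equation}
where $C$ is an absolute constant.
\item Let $d\le D$ on $\dom f$, $F(x_0)-F^*\le LD^2$ and $\sigma_n\le\sigma$. Take $t_n=8+n/5$, $\epsilon_n=2D/t_n$ and $\lambda_n=\min\{1/(10L),D/(4\sigma t_n^{3/2})\}$. Then
\[
(\forall n\in\NN)\quad\E[F(y_n)-F^*]\le\frac{800LD^2}{t_n^2}+\frac{320\,\sigma D}{\sqrt{t_n}} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use the inequality $e^{2/(5t)}\le1+1/(2t)$, valid for $t\ge8$.

(i) Put $a=1$ in the first two cases, and $t_n=\max\{8,n/(5a)\}$. Since $\epsilon_n^2/\epsilon_{n+1}^2=1+(2a+o(1))/n$, \eqref{par} holds for large $n$. In the first case $t_n\epsilon_{n+1}\to c/5$, which gives \eqref{ign}. In the other cases $\phi(r)/r^p$ is bounded away from zero on $]0,b]$, and $t_n(t_n\epsilon_{n+1})^{p-2}\to+\infty$. This again gives \eqref{ign}. Apply Theorem \ref{main}(ii).

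(ii) By \eqref{norm}, $t_0\ge\sqrt{800}$. Also $\epsilon_n^2/\epsilon_{n+1}^2\le e^{2/(5t_n)}$, so \eqref{par} holds. Since $a-1\le2a/p$,
\[
t_n\epsilon_{n+1}\ge t_n\epsilon_n/2=D(t_0/t_n)^{a-1}\ge R(\delta_n),
\]
which proves \eqref{track}.

(iii) For $T\ge0$, let $t(s)=\max\{R(s)\sqrt{800L/s},\,T\sqrt{\delta/s}\}$ on $]0,\Delta]$. Define
\[
\delta_0=\Delta,\quad t_n=t(\delta_n),\quad\delta_{n+1}=\delta_ne^{-1/(5t_n)},\quad\epsilon_n=\frac{2R(\delta_n)}{t_n},\quad\lambda_n=\frac{20\epsilon_n^2}{\delta_n}.
\]
The function $t$ is nonincreasing and at least $\sqrt{800}$, and $\sqrt s\,t(s)$ is nondecreasing. Hence
\[
1\le\frac{t_{n+1}}{t_n}\le e^{1/(10t_n)},\qquad1\le\frac{\epsilon_n^2}{\epsilon_{n+1}^2}\le e^{2/(5t_n)},\qquad\lambda_n=\min\Big\{\frac1{10L},\frac{80R(\delta_n)^2}{T^2\delta}\Big\}.
\]
So \eqref{par} holds, and \eqref{track} follows from $t_n\epsilon_{n+1}\ge R(\delta_n)$. We have $\delta_n\to0$, since otherwise $(t_n)$ would be bounded and $\delta_n$ would decrease geometrically. Let $N$ be the first index with $\delta_N\le\delta$. Then $\delta_{N+1}\ge\delta/2$. As $1/t_n=5\log(\delta_n/\delta_{n+1})$, every nonincreasing $\psi\ge0$ satisfies
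\[
\sum_{n\le N}\frac{\psi(\delta_n)}{t_n}\le5\int_{\delta/2}^\Delta\psi(s)\,\frac{ds}s .
\]
The choice $\psi=t$ gives $N\le5\sqrt{800L}\int_{\delta/2}^\Delta R(s)s^{-3/2}ds+15T$. If $\sigma=0$, take $T=0$. For $T>0$, the choice $\psi(s)=R(s)^2s^{-3/2}$, a power with exponent at most $-1/2$, gives
\[
\sum_{n\le N}\frac{\lambda_n^2}{\epsilon_n^2}=1600\sum_{n\le N}\frac{R(\delta_n)^2}{t_n^2\delta_n^2}\le\frac{1600}{T\sqrt\delta}\sum_{n\le N}\frac{\psi(\delta_n)}{t_n}\le\frac{C'R(\delta)^2}{T\delta^2}
\]
with an absolute constant $C'$. Take $T=16C'\sigma^2R(\delta)^2/(\eta\delta^2)$ and apply Theorem \ref{main}(i).

(iv) Condition \eqref{par} holds as in (ii). Moreover $t_n\epsilon_{n+1}\ge D$, $\delta_0\ge2LD^2$, and $46t_n\lambda_n^2\sigma^2\le\frac{46}{16}D^2/t_n^2\le\epsilon_n^2$. Apply Theorem \ref{main}(iii).
\end{proof}

\begin{remark}\
\begin{itemize}
\item[(1)] For $p>2$, the first term of \eqref{compl} is $\OO(R(\delta)\sqrt{L/\delta})$, with a constant depending on $p$. For $p=2$ and $\mu=\Delta/D^2$, the whole bound is
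\[
\OO\Big(\sqrt{L/\mu}\,\log(2\Delta/\delta)+\frac{\sigma^2}{\eta\mu\delta}\Big).
\]
For fixed $\eta$, these bounds have the order of the known lower bounds \cite{NY,NN,RS}, and so does (iv). One sample per evaluation suffices.
\item[(2)] In the last two cases of (i), $(\epsilon_n)$ and $(\sigma_n^2)$ are summable. By \cite[Theorem 3.5(i)]{NV}, the same parameters therefore give almost sure weak convergence for every solvable inclusion \eqref{inc}.
\end{itemize}
\end{remark}

The next theorem shows that the exponents $(p-1)/(p-2)$ and $p/(p-2)$ in parts (i) and (ii) of Corollary \ref{rates} cannot be increased. It also shows that a fixed cap $\theta<1$ does not suffice.

\begin{theorem}\label{sharp}
Let $2<p<+\infty$, $\HH=\RR$, $f=0$ and $S=0$. Let $h$ be the even function with $h(0)=0$ and $h'(x)=\min\{x^{p-1},1\}$ for $x\ge0$. It has growth of order $p$, and $L=p-1$. Use exact evaluations, $\lambda_n=\lambda\le1/(10L)$ and $x_{-1}=x_0>0$. Then
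\[
\liminf_{n\to\infty}n^{p/(p-2)}h(y_n)>0
\]
in each of the following cases.
\begin{enumerate}
\item $\epsilon_n=\OO(n^{-a})$ with $a>(p-1)/(p-2)$, and $x_0$ is large enough.
\item $\epsilon_n=\OO(n^{-a})$ with $a>p/(p-2)$, and $x_0$ is small enough.
\item $\theta<1$, the safeguard is arbitrary, and $x_0$ is small enough.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $y_n=w_n-\lambda h'(w_n)$ and $x_{n+1}=w_n-\lambda h'(y_n)$. Hence
\begin{equation}\label{one}
0\le w_n\le x_n\quad\Longrightarrow\quad w_n-\lambda h'(x_n)\le x_{n+1}\le w_n\ \text{ and }\ y_n\ge\tfrac9{10}x_{n+1}.
\end{equation}
We shall show that $0\le w_n\le x_n$ for all $n$. We shall also find $K>0$ and numbers $0<q_n\le x_n$ such that, for large $n$,
\begin{equation}\label{slow}
q_{n+1}\ge\max\{q_n/2,\ q_n-Kq_n^{p-1}\}.
\end{equation}
The mean value theorem then gives $q_{n+1}^{2-p}-q_n^{2-p}\le(p-2)2^{p-1}K$. Thus $q_n^{2-p}=\OO(n)$, which proves the theorem.

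(i), (ii) Let $\tau_n=Cn^{1-a}$, with $C>0$ so large that $\epsilon_n\le\tau_n-\tau_{n+1}$ for $n\ge1$. Since $(a-1)(p-1)>a$, there is $N_0\ge1$ such that $\lambda h'(2\tau_n)\le\tau_n-\tau_{n+1}$ for $n\ge N_0$. Choose $N\ge N_0$ with
\[
4\tau_N\le x_0\qquad\text{and}\qquad\lambda N^2h'(x_0)\le x_0/2 .
\]
In (i), $N=N_0$ works because $h'\le1$. In (ii), take the least $N\ge N_0$ with $4\tau_N\le x_0$. Then $N^2x_0^{p-2}=\OO(x_0^{p-2-2/(a-1)})\to0$ as $x_0\to0$.

By induction and \eqref{one}, we have $0\le x_{n-1}-x_n\le n\lambda h'(x_0)$ for $n\le N$, and $x_0/2\le w_n\le x_n$ for $n<N$. In particular $x_N\ge x_0/2\ge2\tau_N$. For $n\ge N$, put $q_n=x_n-\tau_n$. Suppose that $q_n\ge\tau_n$ and $x_n\le x_{n-1}$. Then $0\le x_n-\epsilon_n\le w_n\le x_n\le2q_n$. The map $q\mapsto q-\lambda h'(2q)$ is increasing, so \eqref{one} gives $x_{n+1}\le x_n$ and
\[
q_{n+1}\ge q_n-\lambda h'(2q_n)\ge\tau_n-\lambda h'(2\tau_n)\ge\tau_{n+1}.
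\]
This closes the induction and proves \eqref{slow} with $K=2^{p-1}\lambda$.

(iii) Let $K=2\lambda/(1-\theta)$, and take $x_0$ so small that $1-Kx_0^{p-2}\ge((1+\theta)/2)^{1/(p-1)}$. Suppose that $0<x_n\le x_0$ and $0\le x_{n-1}-x_n\le Kx_n^{p-1}$. Then $0\le w_n\le x_n$, and \eqref{one} gives
\[
0\le x_n-x_{n+1}\le(\theta K+\lambda)x_n^{p-1}=\tfrac{1+\theta}2Kx_n^{p-1}.
\]
Hence $x_{n+1}\ge(1-Kx_0^{p-2})x_n\ge x_n/2$ and $x_n-x_{n+1}\le Kx_{n+1}^{p-1}$. By induction, \eqref{slow} holds with $q_n=x_n$.
\end{proof}

To dispense with growth, or to allow $S\ne0$, we need a second estimate. It relates the progress in distance to the kinetic energy $k_n$ that the safeguard removes. Fix $\bar x\in\PP$ and $T\ge0$, and let $\lambda_n=\lambda$. We extend the earlier notation by putting $F=f+h+\scal{S\bar x}{\cdot}$, which is minimal at $\bar x$, and $\Phi_n=2\lambda(F(y_n)-F(\bar x))$. Define
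\begin{gather*}
a_n=\|x_n-\bar x\|^2,\qquad b_n=2\scal{x_n-\bar x}{m_n},\qquad k_n=\|x_n-x_{n-1}\|^2-\|m_n\|^2,\\
Q_n=\|w_n-\bar x\|^2-a_{n+1},\qquad W_n=\Phi_n+\|x_{n+1}-x_n\|^2+3\|e_n\|^2,\qquad\Psi_n=(b_n+T\epsilon_n^2)_+^2 .
\end{gather*}

\begin{lemma}\label{lsecond}
Let $\theta=1$ and $\lambda_n=\lambda\le1/(10L)$. Suppose that the evaluations are exact and that $(\epsilon_n)$ is nonincreasing.
\begin{enumerate}
\item $Q_n\ge2\scal{g_n}{y_n-\bar x}+\frac79\|g_n\|^2\ge0$. Moreover, $W_n\le3Q_n+2\epsilon_n^2$ and $\|y_n-\bar x\|\le2\|w_n-\bar x\|$.
\item For $n\ge1$, $W_n+k_n\le W_{n-1}+2\beta_n(\epsilon_n+\beta_n)$, where $\beta_n=\lambda\ell\|y_n-\bar x\|$.
\item If $q\ge0$ and $Q_n\ge2\epsilon_n^2+q$, then
\[
\Psi_{n+1}+2q\,(a_{n+1}-a_n+T\epsilon_n^2)\le\Psi_n+(T+2)^2\epsilon_n^2k_{n+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c_n=e_n$, $\|e_n\|\le\|g_n\|/9$, $x_{n+1}=w_n-g_n$ and
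\begin{equation}\label{subS}
g_n-\lambda(Sy_n-S\bar x)\in\lambda\partial F(y_n).
\end{equation}

(i) The first claim follows from $Q_n=2\scal{g_n}{y_n-\bar x}+\|g_n\|^2-2\scal{g_n}{e_n}$, since \eqref{subS} and the monotonicity of $S$ give $2\scal{g_n}{y_n-\bar x}\ge\Phi_n\ge0$. Hence
\[
W_n\le\Phi_n+2\epsilon_n^2+(2+\tfrac1{27})\|g_n\|^2\le3Q_n+2\epsilon_n^2 .
\]
Also, $\|x_{n+1}-\bar x\|$ and $\|e_n\|$ are both at most $\|w_n-\bar x\|$, and $y_n=x_{n+1}+e_n$.

(ii) By \eqref{subS} and \eqref{steps},
\begin{align*}
\Phi_n+\|x_{n+1}-x_n\|^2&\le\Phi_{n-1}+\|m_n\|^2+\|z_n\|^2-\|g_n-z_n\|^2+2\beta_n(\epsilon_n+\|g_n-z_n\|)\\
&\le\Phi_{n-1}+\|m_n\|^2+\|z_n\|^2-\tfrac12\|g_n-z_n\|^2+2\beta_n(\epsilon_n+\beta_n).
\end{align*}
Now use \eqref{young} and $6\|e_n\|^2\le\frac14\|g_n\|^2$.

(iii) Put $J=a_{n+1}-a_n+(T+1)\epsilon_n^2$. Since $a_{n+1}-a_n=b_n+\|m_n\|^2-Q_n$, we have $J+q\le b_n+T\epsilon_n^2$. Hence
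\[
\Psi_n\ge J_+^2+2qJ_+\ge J_+^2+2q\,(a_{n+1}-a_n+T\epsilon_n^2).
\]
Write $\alpha=\alpha_{n+1}$ and $v=x_{n+1}-x_n$, so that $b_{n+1}=\alpha(a_{n+1}-a_n+\|v\|^2)$. We claim that
\[
b_{n+1}+T\epsilon_{n+1}^2\le\alpha J+(1-\alpha)(T+2)\epsilon_n\|v\| .
\]
If $\alpha=1$, this follows from $\|v\|\le\epsilon_{n+1}$. If $\alpha<1$, then $\alpha\|v\|=\epsilon_{n+1}$, and the claim follows from $\epsilon_{n+1}\le\|v\|$ and $\alpha\|v\|^2\le\alpha\epsilon_{n+1}^2+2(1-\alpha)\epsilon_{n+1}\|v\|$. The function $s\mapsto s_+^2$ is convex and nondecreasing, and $(1-\alpha)\|v\|^2\le k_{n+1}$. Therefore $\Psi_{n+1}\le J_+^2+(T+2)^2\epsilon_n^2k_{n+1}$.
\end{proof}

\begin{theorem}\label{nogrowth}
Let $S=0$, $\theta=1$, $\lambda_n=\lambda\le1/(10L)$ and $\epsilon_n=\epsilon>0$. Suppose that the evaluations are exact, $x_{-1}=x_0$, and $D\ge\max\{d(x_0),\epsilon\}$. Then
\[
F(y_n)-F^*\le\frac{8\epsilon^2}\lambda\qquad\text{for all }\ n\ge35\,\frac D\epsilon\sqrt{1+2\log\frac D\epsilon}.
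\]
\end{theorem}

\begin{proof}
Take $\bar x=Px_0$ and $\ell=0$, and put $\Lambda=1+2\log(D/\epsilon)$. By Lemma \ref{lsecond}, $0\le k_{n+1}\le W_n-W_{n+1}$ and $W_0\le5D^2$. Suppose that $W_{N-1}>16\epsilon^2$ for some $N\ge1$. It suffices to prove that $N\le35(D/\epsilon)\sqrt\Lambda$. For $n<N$, Lemma \ref{lsecond}(i) gives $Q_n\ge2\epsilon^2+W_n/6\ge4\epsilon^2$.

First apply Lemma \ref{lsecond}(iii) with $T=0$ and $q=2\epsilon^2$. Summing, and using $b_0=0$, we get $a_n\le a_0+W_0\le6D^2$ for $n\le N$. Hence $|b_n|\le5D\epsilon$ for these $n$.

Next take $T=D/(\epsilon\sqrt\Lambda)\in[1,D/\epsilon]$, so that $\Psi_n\le36D^2\epsilon^2$ for $n\le N$. With $q=W_n/6$, Lemma \ref{lsecond}(iii) gives, for $n<N$,
\begin{equation}\label{tele}
a_{n+1}-a_n+T\epsilon^2\le3\,\frac{\Psi_n-\Psi_{n+1}}{W_n}+27\,T^2\epsilon^2\,\frac{W_n-W_{n+1}}{W_n}.
\end{equation}
Since $(W_n)$ is nonincreasing, summation by parts and the inequality $1-s\le\log(1/s)$ yield
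\[
\sum_{n<N}\frac{\Psi_n-\Psi_{n+1}}{W_n}\le\frac{36D^2\epsilon^2}{W_{N-1}}\le\frac94D^2,\qquad
\sum_{n<N}\frac{W_n-W_{n+1}}{W_n}\le1+\log\frac{W_0}{W_{N-1}}\le\Lambda .
\]
Summing \eqref{tele}, we obtain $NT\epsilon^2\le(1+\frac{27}4+27)D^2\le35D^2$, as required.
\end{proof}

\begin{remark}
Take $\lambda=1/(10L)$ and $\epsilon=\sqrt{\lambda\delta/8}$, where $\delta\le LD^2/2$. The accuracy $\delta$ is then reached and kept after $\OO\big(D\sqrt{(L/\delta)\log(LD^2/\delta)}\big)$ iterations, on every convex problem that has a minimizer. The parameters are constant and do not depend on $D$. We do not know whether another safeguard fixed in advance removes the logarithm.
\end{remark}

\section{Saddle point problem}

We now ask how much of the acceleration survives when $B$ is not a gradient. The main example is the primal-dual problem of \cite[Section 4]{NV}, in the strongly convex case.

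\begin{problem}\label{prob}
For $i=1,2$, let $\HH_i$ be a separable real Hilbert space, let $f_i\in\Gamma_0(\HH_i)$, and let $h_i\colon\HH_i\to\RR$ be convex with a Lipschitz gradient. Suppose that $f_i+h_i$ is $\mu$-strongly convex, and let $K\colon\HH_1\to\HH_2$ be linear with $\|K\|\le\ell$. Find the saddle point of
\[
(x^1,x^2)\mapsto f_1(x^1)+h_1(x^1)+\scal{Kx^1}{x^2}-f_2(x^2)-h_2(x^2).
\]
\end{problem}

On $\HH=\HH_1\times\HH_2$, put $f(x)=f_1(x^1)+f_2(x^2)$, $h(x)=h_1(x^1)+h_2(x^2)$ and $Sx=(K^*x^2,-Kx^1)$. Then Assumption \ref{ass} holds, and $A+B$ is $\mu$-strongly monotone. Algorithm \ref{alg} becomes the primal-dual method \cite[Algorithm 4.2]{NV}, with the safeguard applied to the joint primal and dual displacement.

\begin{theorem}\label{saddle}
Let $0<\mu\le\min\{\ell,L\}$ and $\rho=\max\{\mu/L,(\mu/\ell)\sqrt{\mu/L}\}$. Suppose that the evaluations are exact and $x_{-1}=x_0$.
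\begin{enumerate}
\item Let Assumption \ref{ass} hold, let $A+B$ be $\mu$-strongly monotone with zero $\bar x$, and let $\|x_0-\bar x\|\le D$ with $D>0$. Take $\theta=1$ and $\lambda_n=1/(10L)$. There are an absolute constant $c>0$ and a geometric (possibly zero) safeguard, depending only on $\mu,\ell,L,D$, such that
\[
(\forall n\in\NN)\quad\|x_n-\bar x\|\le16\sqrt{L/\mu}\;D\,e^{-c\rho n}.
\]
\item Let $\ell\ge8\mu$ and $L\ge100\mu$. There is an instance of Problem \ref{prob} on $\RR\times\RR$, with $L$-Lipschitz $B$, such that for all $x_0$, all $\alpha_n\in[0,1]$ and all $\lambda_n\in\,]0,1/L]$,
\[
(\forall n\in\NN)\quad\|x_n-\bar x\|\ge(1-9\rho)^n\|x_0-\bar x\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\lambda=1/(10L)$, $\kappa=(\lambda\mu)^{-1/2}$ and $T=\kappa\mu/(240\ell)\le\kappa/240$. By Lemma \ref{lsecond}(i), strong monotonicity and $\|x_{n+1}-y_n\|\le\|g_n\|/9$,
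\begin{equation}\label{sm}
Q_n\ge2\lambda\mu\|y_n-\bar x\|^2+\tfrac79\|g_n\|^2\ge a_{n+1}/\kappa^2 .
\end{equation}
If $T<2$, then $\rho\le152\mu/L$. In this case take $\epsilon_n=0$. Then $Q_n=a_n-a_{n+1}$, and \eqref{sm} gives the result.

Let $T\ge2$. Put $\gamma=T/(200\kappa^2)$ and $\epsilon_n=De^{-\gamma n}$. We have $\gamma\ge1/(100\kappa^2)$ and $\gamma=\mu/(48000\,\ell\kappa)$, so $\gamma\ge c\rho$. It suffices to prove by induction that
\begin{equation}\label{inv}
U_n:=a_n+\frac{\Psi_n}{2\epsilon_n^2}+2T^2W_n\le25\kappa^2\epsilon_n^2 .
\end{equation}
For $n=0$, this follows from $b_0=0$ and $W_0\le5D^2$. Assume \eqref{inv} for $n$. By Lemma \ref{lsecond}(i),
\[
\|y_{n+1}-\bar x\|\le2\|w_{n+1}-\bar x\|\le2(\sqrt{a_n}+2\epsilon_n)\le15\kappa\epsilon_n .
\]
Hence $\beta_{n+1}\le\epsilon_n/(16T)$, and Lemma \ref{lsecond}(ii) gives
\begin{equation}\label{en}
W_{n+1}+k_{n+1}\le W_n+\epsilon_n^2/(4T).
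\end{equation}

Suppose that $Q_n\ge3\epsilon_n^2$. Apply Lemma \ref{lsecond}(iii) with $q=\epsilon_n^2$, divide by $2\epsilon_n^2$, and add $2T^2$ times \eqref{en}. Since $(T+2)^2\le4T^2$, we obtain
\[
U_{n+1}\le e^{2\gamma}\big(U_n-\tfrac12T\epsilon_n^2\big)\le25\kappa^2\epsilon_n^2e^{2\gamma}(1-4\gamma)\le25\kappa^2\epsilon_{n+1}^2 .
\]

Suppose that $Q_n<3\epsilon_n^2$. Then $a_{n+1}\le3\kappa^2\epsilon_n^2$ by \eqref{sm}, and $W_{n+1}\le12\epsilon_n^2$ by Lemma \ref{lsecond}(i) and \eqref{en}. Moreover $\Psi_{n+1}/(2\epsilon_{n+1}^2)\le4a_{n+1}+T^2\epsilon_n^2$. Therefore
\[
U_{n+1}\le(15\kappa^2+25T^2)\epsilon_n^2\le16\kappa^2\epsilon_n^2\le25\kappa^2\epsilon_{n+1}^2 .
\]

(ii) Put $s=\mu/L\le1/100$, $\omega=\min\{\ell,\sqrt{L\mu}\}\ge8\mu$ and $k=2\mu/\omega\le1/4$. Take $f_i=0$, $h_i=\frac\mu2|\cdot|^2$ and $K=\omega$. Identify $(x^1,x^2)$ with $x^1-\mathrm ix^2\in\mathbb C$. Then $B$ is multiplication by $\mu+\mathrm i\omega$, and $\bar x=0$. We may assume that $x_0\ne0$.

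Fix $n$ and let $\nu=\lambda_n(\mu+\mathrm i\omega)$, so that $x_{n+1}=(1-\nu+\nu^2)w_n$. Write
\[
\frac1{1-\nu+\nu^2}=1+\nu-\nu^3\frac{1+\nu}{1+\nu^3}=1+a+\mathrm ib .
\]
We have $(\lambda_n\omega)^2\le\lambda_n\mu\le s$ and $|\nu|\le1.01\lambda_n\omega$. Hence the cubic term has modulus at most $\lambda_n\mu/2$, which gives
\begin{equation}\label{ab}
0\le a\le kb,\qquad a\le\tfrac32s,\qquad|1+a+\mathrm ib|\le1+3s .
\end{equation}
Let $\chi=2k\sqrt s+2s\le0.07$, and consider the convex set
\[
\mathcal C=\{u+\mathrm iv: v\ge0,\ u\le kv,\ u\le\chi\},
\]
which contains $0$. We prove by induction that $x_n\ne0$ and $x_{n-1}/x_n-1\in\mathcal C$. This is clear for $n=0$. If it holds for $n$, then $u+\mathrm iv:=\alpha_n(x_{n-1}/x_n-1)\in\mathcal C$ and $w_n=(1-u-\mathrm iv)x_n$. Hence
\begin{equation}\label{contr}
|x_{n+1}|\ge\frac{1-\chi}{1+3s}\,|x_n|\ge\Big(1-\frac{4\mu}\omega\sqrt s-5s\Big)|x_n|\ge(1-9\rho)|x_n|>0 .
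\end{equation}
Write $x_n/x_{n+1}-1=u'+\mathrm iv'$ and $H=(1-u)^2+v^2\ge3/4$. Since $x_n/x_{n+1}=(1+a+\mathrm ib)/(1-u-\mathrm iv)$,
\[
Hu'=a(1-u)+u-u^2-bv-v^2,\qquad Hv'=(1+a)v+b(1-u).
\]
By \eqref{ab}, $v'\ge0$ and $Hu'\le kb(1-u)+kv\le kHv'$. It remains to show that $u'\le\chi$. If $u\le0$, then $u'\le a(1-u)/H\le a\le\chi$. If $u>0$, then $u\le v/4$, and $H\ge1-2u$ gives
\[
H(u'-u)\le a+u^2-v^2\le a-v^2/2 .
\]
For $v\ge2\sqrt s$, this yields $u'\le u\le\chi$. For $v<2\sqrt s$, it yields $u'\le kv+\frac43a\le\chi$. This closes the induction, so \eqref{contr} holds for every $n$.
\end{proof}

\begin{remark}\
\begin{itemize}
\item[(1)] Part (ii) covers every rule for choosing $\alpha_n\in[0,1]$, including adaptive rules and restarts. For $\mu\le\ell<8\mu$, $\rho$ is of order $\sqrt{\mu/L}$, which is already optimal for minimization \cite{NY}. The effect of constant momentum on linear games was studied by spectral methods in \cite{Gi,Az}.
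\item[(2)] In part (i), $S$ may be nonlinear, and the algorithm evaluates only the sum $B=\nabla h+S$. Methods that treat $\nabla h_i$ and $K$ separately solve Problem \ref{prob} in $\OO((\sqrt{L/\mu}+\ell/\mu)\log(1/\delta))$ iterations \cite{KGR}. By part (ii), inertia alone cannot match them when $\mu\ll\ell\ll L$.
\item[(3)] Theorems \ref{nogrowth} and \ref{saddle} are proved for exact evaluations only. We have not optimized the numerical constants or the step bound $1/(10L)$.
\end{itemize}
\end{remark}

\end{document}
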